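\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{protocol}{Protocol}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathrm{Reg}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\clip}{clip}
\allowdisplaybreaks

\title{Collaborative Prediction in $\log\log T$ Rounds:\\
Optimal Information Aggregation from Weak Learning}
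\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two parties see different features of the same examples and want to predict as well as the best model in a class defined on all of the features. Collina, Globus-Harris, Goel, Gupta, Roth and Shi showed that, under a weak learning condition, exchanging predictions suffices for sublinear regret over $T$ adversarially chosen days. In the case they work out, which has a quadratic weak learning margin and single-party learners with logarithmic regret, their bound is $\tilde O(T^{55/56})$ with $T^{3/28}$ rounds of conversation per day.

We determine both the regret and the number of rounds that this problem requires. Under the same assumptions, we give an efficient protocol that uses $O(\log\log T)$ rounds per day, each carrying one $O(\log T)$-bit prediction. For a margin of order $\gamma^q$, $q\ge1$, and single-party regret at most $R\ge 1$, its regret is $O(T^{(2q-1)/(2q+1)}R^{2/(2q+1)})$. For a quadratic margin and logarithmic $R$ this is $\tilde O(T^{3/5})$, which is below the $\tilde O(T^{2/3})$ that known swap regret bounds and the existing boosting theorem give even with pooled features. We prove two matching lower bounds. For every $q\geq 1$ the regret is optimal up to a logarithmic factor, regardless of communication. Among protocols with messages of polylogarithmic length and regret $T^{1-\Omega(1)}$, the number of rounds is optimal up to a factor $4+o(1)$.
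\end{abstract}

\section{Introduction}

Suppose that a radiology group and a genetics laboratory are asked, patient after patient, to forecast the same outcome. Each can learn from its own records, and neither can read or hand over the other's. They can, however, talk about the forecast. How accurate can they become in this way, and how long must each conversation last?

\citet{CGGGRS25}, building on the agreement theorems of \citet{Aum76}, \citet{Aar05} and \citet{CGGR25}, showed that such parties can compete with models that use both sets of features. They assume nothing about the data. They require only a \emph{weak learning condition}: whenever a joint model predicts better than a constant, so does some model of one of the two parties. In their protocol the parties revise their predictions until they approximately agree. The agreed predictions have low swap regret with respect to both parties' classes, and a boosting theorem turns this into low regret with respect to the joint class. Each step loses a polynomial factor, so the conversations are polynomially long and the regret is barely sublinear.

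In this paper we give a different protocol for the same problem. Its conversations are doubly exponentially shorter, and its regret is essentially the best that the weak learning condition allows. In the worst case over classes satisfying the condition, then, splitting the features costs at most a logarithmic factor in regret. It does force the parties to interact, and we determine how much.

\subsection{Our Model and Results}

We use the online model of \citet{CGGGRS25}. On each of $T$ days, Alice sees $x_A^t$ and Bob sees $x_B^t$. They exchange $K$ predictions, the last of which is their answer $\hat y^t$, and then learn the label $y^t\in[0,1]$. They have online regression algorithms with regret $r(\cdot)$ for classes $\cH_A$ and $\cH_B$ on their own features. They are scored by their squared error regret $\Reg_T$ to a class $\cH_J$ on the joint features. The $w$-weak learning condition says that, on any distribution on which $\cH_J$ beats the best constant by $\gamma$, one of $\cH_A$ and $\cH_B$ beats it by $w(\gamma)$.

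\begin{theorem}[Informal statement of Theorem~\ref{thm:main} and Corollary~\ref{cor:rates}]
Under the $w$-weak learning condition, for every power of two $m\geq 4$ there is an efficient protocol with $O(\log\log m)$ rounds per day and
\[
\Reg_T\le \frac{T}{m^2}+2T\,w^{-1}\!\left(\frac{m\,(r(T/m)+4)}{T}\right)+1 .
\]
If $w(\gamma)=\Omega(\gamma^q)$ and $r$ is logarithmic, $O(\log\log T)$ rounds give regret $\tilde O(T^{(2q-1)/(2q+1)})$.
\end{theorem}

This strengthens the main theorem of \citet[Theorem 4.6]{CGGGRS25}, and does not use its separate hypotheses of bounded range and finite sequential fat-shattering dimension. The table compares the bounds for a quadratic margin and logarithmic $r$. Its first row is the rate that they derive for linear classes. Its second row combines their boosting theorem with the swap regret bound of \citet{Oko26} for finite classes.

\begin{center}
\begin{tabular}{lcc}
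\hline
 & Regret & Rounds per day\\
\hline
\citet{CGGGRS25} & $\tilde O(T^{55/56})$ & $T^{3/28}$\\
Boosting from swap regret $\tilde O(T^{1/3})$ & $\tilde O(T^{2/3})$ & (features pooled)\\
Theorem~\ref{thm:main} & $\tilde O(T^{3/5})$ & $O(\log\log T)$\\
Lower bounds (Theorems~\ref{thm:lb-regret} and~\ref{thm:lb-rounds}) & $\Omega(T^{3/5})$ & $\Omega(\log\log T)$\\
\hline
\end{tabular}
\end{center}

The protocol does not aim for agreement or for low swap regret. Each party keeps a copy of its learner for every multiple $v$ of $1/m$, which we call an \emph{anchor}. In Section~\ref{sec:boost} we use the weak learning condition to turn the two predictions at an anchor into an estimate $\ell_v(z)$ of the benchmark's loss if the label is $z$. Over the examples on which the anchor is trained, \emph{whichever examples those are}, this estimate cannot be much too high.

The parties may therefore use one anchor's estimate for the label $0$ and another's for the label $1$, and decide which anchor to train after the label arrives. In Section~\ref{sec:online} we show that the largest estimates found so far define an interval, and that predicting its midpoint costs only the square of its half-length. This cost never passes through $w^{-1}$, which is the source of the improved regret. Consulting an anchor removes that anchor from the interval. Because the two estimates only increase, a cut near the midpoint also pulls in the opposite endpoint, and the length is roughly \emph{squared}. This is the source of the $\log\log T$.

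\subsubsection{Tightness of Our Bounds}

Section~\ref{sec:lower} answers two questions. Both answers concern the worst case over classes that satisfy the weak learning condition.

\paragraph{Would more communication reduce the regret?} By at most a logarithmic factor. For every $q\ge1$ there are classes with margin $\Theta(\gamma^q)$ and logarithmic $r$ on which even an algorithm that sees all of the features has regret $\Omega(T^{(2q-1)/(2q+1)})$. The dependence on the single-party regret is also tight (Theorem~\ref{thm:lb-regret}).

\paragraph{Would fewer rounds suffice?} By at most a constant factor. Fix $\delta>0$. With $(1-\delta)\log_2\log_2T$ rounds of polylogarithmic-length messages, every protocol has regret $T^{1-o(1)}$ on some classes with a linear margin and logarithmic $r$ (Theorem~\ref{thm:lb-rounds}). On those classes our protocol has regret $\tilde O(T^{1/3})$ with $4\log_2\log_2T+O(1)$ rounds.

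\subsubsection{Additive Benchmarks and the Batch Setting}

Particular classes can be easier than the worst case. If $\cH_J$ consists of sums $h_A+h_B$, as in linear regression, a short gradient boosting argument gives regret $\tilde O(\sqrt T)$ in three rounds (Proposition~\ref{prop:additive}). For i.i.d.\ data, our protocol yields a predictor with excess error $\eps$ that needs $O(\log\log(1/\eps))$ rounds at test time (Section~\ref{sec:batch}).

\subsection{Related Work}

\paragraph{Agreement and Information Aggregation.} The model and the two-party weak learning condition are due to \citet{CGGGRS25}, who extend a single-party condition of \citet{GHKRS23}. \citet{FNW23} show that Bayesian agreement aggregates substitutable signals. \citet{BEHR26} design short protocols for explicitly given games with a known prior, and show that weak learnability bounds the communication needed for any fixed accuracy. Their running time is polynomial in the size of the observation spaces, whereas we have no prior and access the features only through learners. \citet{KRR25} and \citet{BHHJT26} study predictions passed through a network of learners under a fixed distribution. \citet{SHGCRG26} use a multi-round chain of parities to separate the exchange of probabilities from the exchange of actions.

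\paragraph{Swap Regret and Calibration.} Keeping one learner per prediction value is the method of \citet{BM07}, adapted to regression by \citet{GJRR24}. The rates for contextual swap regret and swap multicalibration were later improved by \citet{LSS25}, \citet{HLSS25} and \citet{Oko26}, reaching $\tilde O(T^{1/3})$. These algorithms see all of the features. The boosting theorem of \citet[Theorem 3.3]{CGGGRS25} converts swap regret $S$ into regret $2Tw^{-1}(S/T)$, so for margin $\gamma^q$ this route gives the exponent $1-\frac{2}{3q}$. Our exponent $1-\frac{2}{2q+1}$ is smaller for every $q>1$. Choosing a forecast that is safe for every label is the principle of defensive forecasting \citep{VTS05,FP26}. The idea of choosing the bucket to update after seeing the label comes from \citet{ACRS25}.

\paragraph{Online Boosting.} \citet{BHKL15} and \citet{NR26} compete with the span of a weak class, and Proposition~\ref{prop:additive} is a two-party variant of their approach. The smooth weak learning condition of \citet{NR26} concerns classification edges and differs from the condition used here.

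\paragraph{Lower Bound Techniques.} Our regret lower bound perturbs an increasing function, as in the lower bound for online isotonic regression of \citet{KKM16}. Our round lower bound uses pointer chasing \citep{NW93} and round elimination \citep{MNSW98,SV08}. In both cases the new step is to make the hard instance satisfy the weak learning condition.

\section{Preliminaries}\label{sec:prelim}

Let $\cX=\cX_A\times\cX_B$, and let $\cH_A,\cH_B,\cH_J$ be classes of real-valued functions on $\cX_A,\cX_B,\cX$. We regard the first two as classes on $\cX$ as well. As in \citet{CGGGRS25}, each class contains the constant functions with values in $[0,1]$. We write $\clip$ for the projection of $\R$ onto $[0,1]$.

On day $t$, an adaptive adversary shows $x_A^t$ to Alice and $x_B^t$ to Bob. There follow $K$ rounds, with Alice speaking in the odd rounds and Bob in the even ones. Each message is a number in $[0,1]$, and the last is the prediction $\hat y^t$. Both parties then see $y^t\in[0,1]$. The regret is
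\[
\Reg_T=\sum_{t=1}^T(\hat y^t-y^t)^2-\inf_{h_J\in\cH_J}\sum_{t=1}^T(h_J(x^t)-y^t)^2\ \le\ T .
\]
Local computations use exact real arithmetic. Messages in our protocols have finite precision.

\subsection{Weak Learning}

For a distribution $\cD$ on $\cX\times[0,1]$ with label mean $c$, let $\err(h)=\E[(h(x)-y)^2]$ and
\begin{equation}\label{eq:gain}
\gain(h)=\err(c)-\err(h)=\E\big[2(h(x)-c)(y-c)-(h(x)-c)^2\big].
\end{equation}

\begin{definition}[Weak Learning Condition, \citealp{CGGGRS25}]
Let $w:[0,1]\to[0,1]$ be continuous, convex and strictly increasing, with $w(\gamma)\le\gamma$. The triple $(\cH_A,\cH_B,\cH_J)$ satisfies the $w$-weak learning condition if, for every $\cD$ and $\gamma\in[0,1]$, the existence of $h_J\in\cH_J$ with $\gain(h_J)\ge\gamma$ implies $\sup_{h\in\cH_A\cup\cH_B}\gain(h)\ge w(\gamma)$.
\end{definition}

We set $w^{-1}(\eta)=1$ for $\eta>w(1)$.

\subsection{Single-Party Learners}

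\begin{definition}[$r$-Learner]
Let $r:[0,T]\to[0,\infty)$ be concave and nondecreasing. An $r$-learner for $\cH$ is a possibly randomized online algorithm whose expected squared error regret to $\cH$ is at most $r(n)$ on every fixed sequence of $n\le T$ examples with labels in $[0,1]$.
\end{definition}

Our protocol trains on weighted examples. Weights can be simulated by subsampling, a standard device (see, e.g., \citealp{FGMZ20}).

\begin{lemma}\label{lem:weights}
Given an $r$-learner for $\cH$, there is a deterministic online rule whose prediction $\bar f^i\in[0,1]$ depends only on $x^i$ and the earlier weighted examples, and which has the following guarantee. For every sequence of at most $T$ triples $(x^i,z^i,\omega^i)$ with $z^i,\omega^i\in[0,1]$, and every $h\in\cH$,
\begin{equation}\label{eq:weighted}
\sum_i\omega^i(\bar f^i-z^i)^2\le\sum_i\omega^i(h(x^i)-z^i)^2+r\Big(\sum_i\omega^i\Big).
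\end{equation}
With probability $1-\rho'$, a multiple of $1/T$ in $[0,1]$ within $1/T$ of $\bar f^i$ can be computed from $O(T^2\log(2/\rho'))$ runs of the learner.
\end{lemma}

\begin{proof}
Draw independent bits $B^i$ with means $\omega^i$. Let $f^i$ be the clipped prediction on $x^i$ of the learner trained on the earlier examples whose bit is $1$, and let $\bar f^i=\E f^i$. As $f^i$ is independent of $B^i$, Jensen's inequality bounds the left side of \eqref{eq:weighted} by $\E\sum_iB^i(f^i-z^i)^2$. Conditioning on the bits and applying the learner's guarantee bounds this by $\E[\sum_iB^i(h(x^i)-z^i)^2+r(\sum_iB^i)]$. Concavity of $r$ gives \eqref{eq:weighted}. By Hoeffding's inequality, the average of $\lceil 2T^2\ln(2/\rho')\rceil$ fresh samples of $f^i$ is within $1/(2T)$ of $\bar f^i$ with probability $1-\rho'$. Rounding adds at most $1/(2T)$.
\end{proof}

We call this rule the \emph{weighted learner}, and we call the rounded value its \emph{report}. Since the rule is deterministic and \eqref{eq:weighted} holds for every sequence, it holds for adaptively chosen sequences. Taking $\rho'=\rho/(TK)$, all reports in a run of the protocol are accurate to $1/T$ with probability $1-\rho$. \emph{Sections~\ref{sec:boost} and~\ref{sec:online} work on this event, and use no other randomness.} A deterministic learner that already satisfies \eqref{eq:weighted} can be used directly, with $\rho=0$.

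\section{Boosting via Loss Estimates}\label{sec:boost}

In this section we show how the parties can estimate the loss of a benchmark that neither of them can evaluate. Fix $m\ge2$ and $\lambda\ge1$, and let $V=\{1/m,\dots,(m-1)/m\}$ be the set of anchors. For each $v\in V$, each party runs a copy of its weighted learner. The two copies are trained on the same sequence $S_v$ of weighted examples, of which each sees its own features. Let $n_v$ be the total weight of $S_v$.

To \emph{consult} $v$ on an example $x$, the parties send the reports $f_A$ and $f_B$ of these two copies. Both then compute
\begin{equation}\label{eq:estimate}
F_v=\frac{W_{A,v}f_A+W_{B,v}f_B}{W_{A,v}+W_{B,v}},
\qquad
\ell_v(z)=\lambda(F_v-z)^2-(\lambda-1)(v-z)^2 ,
\end{equation}
where $W_{A,v}$ and $W_{B,v}$ are public weights, initially $1$. Consulting does not change any state. To \emph{train} a consulted anchor on $(x,z,\omega)$, the parties append this triple to $S_v$ and multiply $W_{\bullet,v}$ by $e^{-\omega(f_\bullet-z)^2/2}$ for $\bullet\in\{A,B\}$. An anchor is trained at most once a day. In sums over $S_v$, the symbols $F_v$ and $\ell_v$ refer to the day on which the example was appended.

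\begin{theorem}\label{thm:boost}
Suppose that the $w$-weak learning condition holds and that both parties have $r$-learners. Let $\gamma\in(0,1]$ and $\lambda\ge\gamma/w(\gamma)$. Then for every anchor $v$ and every $h_J\in\cH_J$,
\[
\sum_{(x,z,\omega)\in S_v}\omega\big[\ell_v(z)-(h_J(x)-z)^2\big]\le\gamma n_v+\lambda\,(r(n_v)+4).
\]
\end{theorem}

The theorem does not require the labels in $S_v$ to have mean near $v$. We first put the weak learning condition in a linear form.

\begin{lemma}\label{lem:linear}
Under the hypotheses of Theorem~\ref{thm:boost}, for every finitely supported $\cD$, every $h_J\in\cH_J$ and every constant $v$,
\[
\lambda\inf_{h\in\cH_A\cup\cH_B}\err(h)-(\lambda-1)\err(v)\le\err(h_J)+\gamma .
\]
\end{lemma}

\begin{proof}
Let $g=\gain(h_J)\le1$ and $G=\sup_{h\in\cH_A\cup\cH_B}\gain(h)$. We have $G\ge0$ because the classes contain the label mean $c$. If $g>\gamma$, then weak learning, convexity and $w(0)=0$ give $G\ge w(g)\ge g\,w(\gamma)/\gamma\ge g/\lambda$. So $g\le\gamma+\lambda G$ in all cases. Rearranged, this is the claim for $v=c$. The general case follows from $\err(v)\ge\err(c)$ and $\lambda\ge1$.
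\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boost}]
We may assume $n_v>0$. We begin with the usual analysis of exponential weights \citep{CL06}. The map $f\mapsto e^{-\omega(f-z)^2/2}$ is concave on $[0,1]$. Hence each training step multiplies $W_{A,v}+W_{B,v}$ by at most $e^{-\omega(F_v-z)^2/2}$. This sum starts at $2$, so the weighted loss of $F_v$ exceeds that of either party's reports by at most $2\ln2$. The errors in the reports add at most $2n_v/T\le2$ to \eqref{eq:weighted}. Therefore
\[
\sum_{S_v}\omega(F_v-z)^2\le\inf_{h\in\cH_A\cup\cH_B}\sum_{S_v}\omega(h(x)-z)^2+r(n_v)+4 .
\]
Multiply by $\lambda$, subtract $(\lambda-1)\sum_{S_v}\omega(v-z)^2$, and apply Lemma~\ref{lem:linear} to the distribution that gives each example of $S_v$ probability $\omega/n_v$.
\end{proof}

\section{Short Conversations in the Online Setting}\label{sec:online}

During a day, the parties record the largest estimates $L_0$ and $L_1$ that they have seen for the labels $0$ and $1$. Both start at $0$, which is always a valid lower bound on a squared error. Define
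\begin{equation}\label{eq:phi}
\Phi(u)=u(1-u)-(1-u)L_0-uL_1,\qquad I=\{u\in[0,1]:\Phi(u)>0\}.
\end{equation}
If the label were a coin with bias $u$, then $\Phi(u)$ would be the expected loss of the best prediction minus the estimated loss of the benchmark. The set $I$ is an interval, and we write $|I|$ for its length. The purpose of the conversation is to make it short.

Let $m=2^j$ with $j\ge1$, and let $\Gamma=\{2^{-i},1-2^{-i}:1\le i\le j\}\subseteq V$.

\begin{protocol}[Interval Collaboration]\label{prot:main}
The parameters are $m$ and $\lambda$. On each day, with features $x=(x_A,x_B)$:
\begin{enumerate}
\item Set $L_0=L_1=0$ and $v_0=v_1=\bot$.
\item While $|I|>2/m$:
\begin{enumerate}
\item If $I\cap\Gamma\ne\emptyset$, let $v$ be the lower median of $I\cap\Gamma$. Otherwise let $v$ be the anchor nearest to the midpoint of $I$, breaking ties downward.
\item Consult $v$, using one round for Alice and one for Bob.
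\item For each $z\in\{0,1\}$ with $\ell_v(z)>L_z$, set $L_z=\ell_v(z)$ and $v_z=v$.
\end{enumerate}
\item Let $p=\clip\big((1+L_0-L_1)/2\big)$. Alice announces a multiple $\hat y$ of $1/T$ nearest to $p$.
\item Observe $y$. If $v_0=v_1\ne\bot$, train this anchor on $(x,y,1)$. Otherwise train $v_0$ on $(x,0,1-y)$ and $v_1$ on $(x,1,y)$, skipping any that equals $\bot$.
\end{enumerate}
\end{protocol}

Both parties can compute every choice in the protocol from the reports and labels, so no further communication is needed. A conversation that ends early is padded by repeating $\hat y$.

\begin{theorem}\label{thm:main}
Suppose that $(\cH_A,\cH_B,\cH_J)$ satisfies the $w$-weak learning condition, and that $\cH_A$ and $\cH_B$ have $r$-learners. Let $m\ge2$ be a power of two, and set
\[
\gamma=w^{-1}\!\left(\frac{m\,(r(T/m)+4)}{T}\right),\qquad\lambda=\frac{\gamma}{w(\gamma)} .
\]
Protocol~\ref{prot:main} uses at most $K=4\lceil\log_2\log_2m\rceil+3$ rounds per day, and each message is a multiple of $1/T$ in $[0,1]$. Against any adaptive adversary, with probability at least $1-\rho$,
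\[
\Reg_T\le\frac{T}{m^2}+2\gamma T+1 .
\]
Each day, each party requests at most $K/2$ reports from its weighted learners and makes at most two updates to them.
\end{theorem}

We bound the length of a conversation, then the loss on a single day, and then sum over days.

\subsection{The Length of a Conversation}

\begin{lemma}\label{lem:interval}
During a day, $I$ only shrinks, and it contains no anchor that has been consulted that day. If $I\ne\emptyset$, then $I=(s,e)$ with $0\le s<e\le1$, and
\[
\Phi(u)=(u-s)(e-u),\qquad L_0=se,\qquad L_1=(1-s)(1-e).
\]
\end{lemma}

\begin{proof}
The numbers $L_0$ and $L_1$ only increase, so $\Phi$ only decreases on $[0,1]$. For all real $a$ and $u$,
\begin{equation}\label{eq:coin}
(1-u)a^2+u(a-1)^2=(a-u)^2+u(1-u).
\end{equation}
Applying this to \eqref{eq:estimate} gives $(1-v)\ell_v(0)+v\,\ell_v(1)=v(1-v)+\lambda(F_v-v)^2$. Thus $\Phi(v)\le0$ once $v$ has been consulted. Finally, $\Phi$ is a quadratic with leading coefficient $-1$, $\Phi(0)=-L_0\le0$ and $\Phi(1)=-L_1\le0$. If it is positive somewhere in $[0,1]$, it has two roots $s<e$ in $[0,1]$, and the formulas follow.
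\end{proof}

\begin{lemma}\label{lem:rounds}
Whatever the reports, at most $2\lceil\log_2j\rceil+1$ anchors are consulted in a day.
\end{lemma}

\begin{proof}
After $v$ is consulted, $I$ lies strictly on one side of $v$. So consulting a median reduces $|I\cap\Gamma|$ from $N$ to at most $\lfloor N/2\rfloor$. Since $|\Gamma|=2j-1$, we have $I\cap\Gamma=\emptyset$ after at most $\lceil\log_2j\rceil+1$ consultations.

If the loop continues, then $|I|>2/m$, so $I$ lies between two consecutive points of $\Gamma$. That is, $I\subseteq(c,2c)$ or $I\subseteq(1-2c,1-c)$ for some $c\le1/4$. From then on, $|I|\le c$ and $\min(u,1-u)\ge c$ for all $u\in I$.

Consider a later step. Let $I=(s,e)$ have length $\Delta>2/m$ and midpoint $\mu$. The chosen anchor has $|v-\mu|\le1/(2m)$, so $v\in I$. Suppose that the new interval $(s',e')$ is nonempty, with length $\Delta'$. If $e'\le v$, we use that $L_0$ has not decreased, so that $s'e'\ge se=\mu^2-\Delta^2/4$. This gives
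\[
\Delta'=e'-\frac{s'e'}{e'}\le v-\frac{se}{v}
=\frac{v^2-\mu^2}{v}+\frac{\Delta^2}{4v}
\le 2(v-\mu)+\frac{\Delta^2}{4v}
\le\frac1m+\frac{\Delta^2}{4c}.
\]
If instead $s'\ge v$, the same bound follows by the reflection $u\mapsto1-u$, using $L_1$.

Hence either $\Delta'\le2/m$ and the loop stops, or $\Delta'/(2c)\le(\Delta/(2c))^2$. The ratio $\Delta/(2c)$ starts at no more than $1/2$. If the loop were still running after $i=\lceil\log_2j\rceil$ such steps, we would have $2/m<|I|\le2c\cdot2^{-2^i}\le1/m$, a contradiction.
\end{proof}

\subsection{The Loss on a Single Day}

\begin{lemma}\label{lem:day}
Fix a day and any function $h:\cX\to\R$. Let the sum below range over the training steps of that day, in which an anchor $v$ receives $(x,z,\omega)$. Then
\[
(p-y)^2-(h(x)-y)^2\le\frac1{m^2}+\sum\omega\big[\ell_v(z)-(h(x)-z)^2\big].
\]
\end{lemma}

\begin{proof}
The point $p$ maximizes $\Phi$ on $[0,1]$, so $\Phi'(p)(y-p)\le0$. Also $\Phi(p)\le|I|^2/4\le1/m^2$, by Lemma~\ref{lem:interval} if $I\neq\emptyset$ and trivially otherwise. Expanding $\Phi$ around $p$ gives
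\begin{equation}\label{eq:safe}
(p-y)^2+\Phi(y)=\Phi(p)+\Phi'(p)(y-p)\le1/m^2 .
\end{equation}

Write $a=h(x)$. We claim that the sum in the statement is at least
\begin{equation}\label{eq:charged}
(1-y)\big[L_0-a^2\big]+y\big[L_1-(a-1)^2\big].
\end{equation}
If $v_0=v_1\ne\bot$, the two are equal, because $\ell_v(z)-(a-z)^2$ is affine in $z$. Otherwise each $v_z\ne\bot$ contributes exactly its term of \eqref{eq:charged}. Each $v_z=\bot$ contributes $0$, while its term of \eqref{eq:charged} is nonpositive because $L_z=0$. This proves the claim. By \eqref{eq:phi} and \eqref{eq:coin}, the expression \eqref{eq:charged} equals $-\Phi(y)-(a-y)^2$. The lemma now follows from \eqref{eq:safe}.
\end{proof}

\subsection{End-to-End Guarantees}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The bounds on rounds and reports follow from Lemma~\ref{lem:rounds}. Let $\eta=m(r(T/m)+4)/T$. If $\eta>w(1)$, then $\gamma=1$ and the regret bound is trivial. So assume $w(\gamma)=\eta$.

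Each day hands out total weight at most $1$, so $\sum_vn_v\le T$. There are fewer than $m$ anchors, and $r$ is nonnegative, concave and nondecreasing, so $\sum_v(r(n_v)+4)\le m(r(T/m)+4)=\eta T$. Fix $h_J\in\cH_J$. Sum Lemma~\ref{lem:day} over days, group the terms by anchor, and apply Theorem~\ref{thm:boost}:
\[
\sum_{t=1}^T\big[(p^t-y^t)^2-(h_J(x^t)-y^t)^2\big]
\le\frac T{m^2}+\gamma T+\lambda\eta T=\frac T{m^2}+2\gamma T .
\]
Rounding $p^t$ to $\hat y^t$ adds at most $1/T$ per day.
\end{proof}

For any $w$ and any sublinear $r$, taking $m\approx\sqrt T$ gives $\Reg_T=o(T)$. For power margins we obtain the following rate.

\begin{corollary}\label{cor:rates}
In the setting of Theorem~\ref{thm:main}, let $w(\gamma)=(\gamma/\kappa)^q$ with $q,\kappa\ge1$, and suppose $R:=r(T)+4\le T$. With $4\log_2\log_2T+O(1)$ rounds per day, and with probability at least $1-\rho$,
\[
\Reg_T\le(1+4\kappa)\,T^{\frac{2q-1}{2q+1}}R^{\frac2{2q+1}}+1 .
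\]
\end{corollary}

\begin{proof}
Let $M=(T/R)^{1/(2q+1)}$, and let $m$ be the power of two in $(M,2M]$. Then $1/m^2\le M^{-2}$ and $\gamma\le\kappa(2MR/T)^{1/q}\le2\kappa M^{-2}$.
\end{proof}

\begin{remark}
The parties need not know $w$ or $r$. They can run one copy of the protocol for each pair $(m,\lambda)$ of powers of two up to $2T$, in parallel, and combine the predictions by exponential weights. Whenever the bound is nontrivial, $m\le T$ and $\gamma/w(\gamma)\le T$. Theorem~\ref{thm:boost} allows $\lambda$ to be rounded up, so the regret is at most $T/m^2+3\gamma T+O(\log\log T)$ for all $m$ at once. The number of rounds is still $O(\log\log T)$, and each message holds $O(\log^2T)$ reports.
\end{remark}

The main examples of \citet[Theorem 3.6]{CGGGRS25} are additive classes, which have a quadratic margin. Corollary~\ref{cor:rates} applies to them, but their extra structure allows a better rate. The argument is a variant of online gradient boosting \citep{BHKL15,NR26}.

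\begin{proposition}\label{prop:additive}
For $\bullet\in\{A,B\}$ let $\cH_\bullet=\{f+\beta:f\in\cF_\bullet,\ \beta\in\R\}$, where $\cF_\bullet$ is bounded in absolute value by $C\ge1/2$ and closed under scaling by $[0,1]$. Let $\cH_J=\cH_A+\cH_B$. Given $r$-learners with $R:=r(T)+2\le T$, there is a three-round protocol with $\Reg_T\le24C\sqrt{TR}+1$ with probability at least $1-\rho$.
\end{proposition}

\begin{proof}
Let $\lambda=3C\sqrt{T/R}\ge1$. Each party runs one weighted learner and sends its report, written $\frac12+a_\bullet^t$. Let $\tilde p^t=\lambda(a_A^t+a_B^t)$ and $p^t=\clip(\tilde p^t)$. Alice announces $p^t$ rounded to a multiple of $1/T$, at a total cost of at most $1$. Both parties train on the label $(1+e^t)/2$ with weight $1$, where $e^t=y^t-p^t$.

For given $f_A$ and $f_B$, the best intercept has magnitude at most $1+2C\le4C$. So it suffices to consider $h_J=g_A+g_B$ with $g_\bullet\in\cH_\bullet$ and $|g_\bullet|\le3C$. Comparing the reports with $\frac12+g_\bullet/\lambda\in\cH_\bullet$ gives $\sum_t(a^t_\bullet-e^t/2)^2\le\sum_t(g_\bullet(x^t)/\lambda-e^t/2)^2+R$. Expanding,
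\[
\sum_t\big(g_\bullet(x^t)-\lambda a_\bullet^t\big)e^t\le 9C^2T/\lambda+\lambda R=6C\sqrt{TR}.
\]
Since $(\tilde p^t-p^t)e^t\le0$, the regret on day $t$ is at most $2(h_J(x^t)-p^t)e^t\le2(h_J(x^t)-\tilde p^t)e^t$. Sum over $t$ and apply the displayed bound to both parties.
\end{proof}

\section{Short Conversations in the Batch Setting}\label{sec:batch}

The standard online-to-batch conversion \citep{CCG04} preserves the length of the conversation.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, run Protocol~\ref{prot:main} on $T$ independent draws from a distribution $\cD$, and save its state at the start of a uniformly random day. On a fresh draw $(x,y)$, run steps 1--3 from that state. This takes at most $K$ rounds, and
\[
\E[(\hat y-y)^2]-\inf_{h_J\in\cH_J}\err(h_J)\le m^{-2}+2\gamma+1/T+\rho .
\]
\end{corollary}

\begin{proof}
The state at the start of day $t$ is independent of $(x^t,y^t)$, so $\E[(\hat y-y)^2]=\frac1T\sum_t\E[(\hat y^t-y^t)^2]$. The left side of the claim is therefore at most $\E[\Reg_T]/T$. Apply Theorem~\ref{thm:main}, using $\Reg_T\le T$ on the failure event.
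\end{proof}

For any $w$ and sublinear $r$, taking $m=\Theta(\eps^{-1/2})$ and $T$ large gives excess error $\eps$ with $O(\log\log(1/\eps))$ test-time rounds. For a quadratic margin and logarithmic $r$, $\tilde O(\eps^{-5/2})$ examples suffice. For that margin the batch algorithm of \citet{CGGGRS25} uses $O(\eps^{-4})$ rounds, although it needs only offline regression oracles.

\section{Lower Bounds: Regret and Rounds}\label{sec:lower}

We now show that neither guarantee of Corollary~\ref{cor:rates} can be substantially improved. The proofs are in Appendix~\ref{app:lower}.

\paragraph{The Regret is Optimal.} The first bound places no limit on communication or computation. It matches Corollary~\ref{cor:rates} up to a factor $O((\log T)^{2/(2q+1)})$.

\begin{theorem}\label{thm:lb-regret}
Let $q\ge1$, and let $T\ge2$ and $1\le d\le T$ be integers. There is a triple $(\cH_A,\cH_B,\cH_J)$ such that:
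\begin{itemize}
\item the weak learning condition holds with $w(\gamma)=(\gamma/224)^q$;
\item $\cH_A$ and $\cH_B$ have $r$-learners with $r(T)=O(d\log T)$;
\item on a suitable random sequence of examples, every online algorithm, even one that sees all of the features, has $\E[\Reg_T]\ge\frac1{46}\,T^{\frac{2q-1}{2q+1}}d^{\frac2{2q+1}}$.
\end{itemize}
\end{theorem}

The benchmark class consists of all small perturbations of the identity function on a grid. It is hard to learn because the perturbations at different points are unrelated. When a benchmark is compared with a constant $c$, however, only the perturbations at points near $c$ matter much. A much smaller class therefore suffices for weak learning.

\paragraph{The Number of Rounds is Optimal.} The second bound allows arbitrary messages, shared randomness and unlimited computation.

\begin{theorem}\label{thm:lb-rounds}
For all integers $K,b\ge1$ there is a triple $(\cH_A,\cH_B,\cH_J)$ such that:
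\begin{itemize}
\item the weak learning condition holds with $w(\gamma)=\gamma/72$;
\item $\cH_A$ and $\cH_B$ have $r$-learners with $r(\tau)=O(K\log(2Kb)+\log(1+\tau))$;
\item on suitable i.i.d.\ examples, every $K$-round protocol whose first $K-1$ messages on each day have $b$ bits each has $\E[\Reg_T]\ge T\,(2^{10}K^2b)^{-2^{K+1}}$.
\end{itemize}
\end{theorem}

If $b=(\log T)^{O(1)}$ and $K\le(1-\delta)\log_2\log_2T$ for a fixed $\delta>0$, then $r(T)=O(\log T)$ and the regret is $T^{1-o(1)}$. Since $\gamma/72\ge(\gamma/224)^q$, the same conclusion holds for every margin in Theorem~\ref{thm:lb-regret}.

In the construction, the label encodes a path through a tree whose levels belong alternately to Bob and Alice. The contribution of each level is roughly the square of the previous one. At this rate of decay, the label differs from an additive function by a second-order error around every constant, which is enough for weak learning. Predicting it accurately requires following the path.

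\section{Discussion and Future Work}

For polynomial weak learning margins, we have determined the worst-case regret of online collaborative prediction up to a logarithmic factor, and its round complexity up to a constant factor. A single protocol attains both.

The protocol is prescriptive. Its intermediate messages come from learners trained on selected examples, and need not be calibrated. The analysis of \citet{CGGGRS25} applies to any agents with low conversation swap regret, including Bayesians who announce their posteriors, and we do not improve the rates for those dynamics. Nor do we treat their decision-theoretic extension. Our interval argument is one-dimensional, and it would be interesting to know whether conversations about vector-valued outcomes can be equally short.

\appendix

\section{Proofs from Section~\ref{sec:lower}}\label{app:lower}

Both constructions obtain their learners from the following standard fact.

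\begin{lemma}\label{lem:small}
Let $\cH$ be a union of $Q$ families $\{h_\theta:\theta\in[0,1]^j\}$ of $[0,1]$-valued functions, each satisfying $\|h_\theta-h_{\theta'}\|_\infty\le\|\theta-\theta'\|_\infty$. Then $\cH$ has an $r$-learner with $r(\tau)=2\ln Q+2j\ln(1+\tau)+2$.
\end{lemma}

\begin{proof}
Put the uniform prior on families and parameters. Predict the mean under the prior reweighted by $e^{-L(h)/2}$, where $L(h)$ is the loss of $h$ so far. By concavity of $f\mapsto e^{-(f-y)^2/2}$, the total loss after $\tau$ examples is at most $-2\ln\E_h e^{-L(h)/2}$, with $h$ drawn from the prior. The parameters within $1/(1+\tau)$ of any comparator have prior mass at least $Q^{-1}(1+\tau)^{-j}$, and their losses exceed the comparator's by at most $2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb-regret}}

\paragraph{The classes.} Let $\theta=(d/T)^{1/(2q+1)}\le1$ and
\[
(\eps,M,k)=
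\begin{cases}
\big(\theta,\ \lfloor\theta^{1-2q}\rfloor,\ \lfloor\theta^{-2}\rfloor\big)&\text{if }q\le3/2,\\[2pt]
\big(\theta^2,\ \lfloor\theta^{-1-2q}\rfloor,\ 1\big)&\text{if }q>3/2.
\end{cases}
\]
Let $N=dM$. Since $\lfloor a\rfloor\ge a/2$ for $a\ge1$, in both cases
\begin{equation}\label{eq:params}
Nk\le T,\qquad 2\eps M\ge1,\qquad\eps\sqrt k\le1,\qquad N\eps\sqrt k\ge T\theta^2/(2\sqrt2).
\end{equation}
Alice's feature is a point of $X=\{\frac14+\frac i{2N}:1\le i\le N\}$. Bob's feature space is a single point, and $\cH_B$ consists of the constants. The class $\cH_J$ consists of the constants and all $h:X\to[0,1]$ with $|h(x)-x|\le\eps$ for every $x$. The class $\cH_A$ consists of
\begin{itemize}
\item[(i)] all functions $X\to[0,1]$ that are constant outside some set of $d$ points, and
\item[(ii)] all functions $x\mapsto c+\frac18(x-c)\mathbf 1[x\notin P]$, where $c\in[0,1]$ and $P$ is a possibly empty set of consecutive points of $X$.
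\end{itemize}
This is a union of at most $T^d+T^2+1$ families with at most $d+1$ parameters each. Lemma~\ref{lem:small} gives $r(T)=O(d\log T)$.

\paragraph{Weak learning.} Fix a distribution with label mean $c$. Let $\mu_x$ be the probability of $x$, let $\delta_x=\E[y-c\mid x]$ (or $0$ if $\mu_x=0$), and let $u_x=x-c$. Let $G\in[0,1]$ be the largest gain in $\cH_A$. Call $x$ \emph{near} if $|u_x|\le2\eps$ and \emph{far} otherwise.

By \eqref{eq:gain}, predicting $c+\delta_x$ on a set of at most $d$ points and $c$ elsewhere gains the sum of $\mu_x\delta_x^2$ over that set. For $s\ge2\eps$, there are at most $4sN+1$ points with $|u_x|\le s$, and they split into at most $4sM+2\le6sM$ such sets. Hence
\begin{equation}\label{eq:window}
\sum_{|u_x|\le s}\mu_x\delta_x^2\le6sMG\qquad(s\ge2\eps).
\end{equation}
The function of type (ii) in which $P$ is the set of near points gives
\begin{equation}\label{eq:trend}
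\sum_{x\text{ far}}\mu_x\big(2u_x\delta_x-u_x^2/8\big)\le8G .
\end{equation}

Constants have no positive gain, so consider $h_J(x)=x+e_x$ with $|e_x|\le\eps$. Its gain is $\sum_x\mu_xt_x$, where $t_x=2(u_x+e_x)\delta_x-(u_x+e_x)^2$. Define
\[
\sigma_x=\begin{cases}t_x&\text{if $x$ is near},\\ 2\eps|\delta_x|-u_x^2/8&\text{if $x$ is far},\end{cases}
\qquad\qquad\Sigma=\sum_x\mu_x\sigma_x .
\]
For far $x$ we have $(u_x+e_x)^2\ge u_x^2/4$, so $t_x\le(2u_x\delta_x-u_x^2/8)+\sigma_x$. By \eqref{eq:trend}, $\gain(h_J)\le8G+\Sigma$.

We bound $\Sigma$ in three ways. First, $\sigma_x\le6\eps|\delta_x|$ for every $x$, so $\Sigma\le6\eps$.

Second, $\sigma_x\le\delta_x^2$ for near $x$, and $\sigma_x\le8\eps^2\delta_x^2/u_x^2$ for far $x$ by the AM--GM inequality. For $s\ge2\eps$, applying \eqref{eq:window} to the shells $2^is<|u_x|\le2^{i+1}s$ gives
\begin{equation}\label{eq:shells}
\sum_{|u_x|>s}\mu_x\sigma_x\le\sum_{i\ge0}\frac{8\eps^2}{4^is^2}\cdot6\cdot2^{i+1}sMG=\frac{192\,\eps^2MG}{s}.
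\end{equation}
With $s=2\eps$, \eqref{eq:window} and \eqref{eq:shells} yield $\Sigma\le12\eps MG+96\eps MG=108\,\eps MG$.

Third, let $s=(\eps^2MG)^{1/3}$. If $s<2\eps$, the second bound gives $\Sigma\le108s^3/\eps\le216s^2$. If $s\ge2\eps$, we use $\sigma_x\le6\eps|\delta_x|$, Cauchy--Schwarz and \eqref{eq:window} for $|u_x|\le s$, and \eqref{eq:shells} for the other points. This gives
\[
\Sigma\le6\eps\sqrt{6sMG}+192s^2=(6\sqrt6+192)s^2\le216s^2 .
\]

Altogether, $\Sigma\le216\min\{\eps MG,\ (\eps^2MG)^{2/3},\ \eps\}$. A minimum is at most any weighted geometric mean. If $q\le3/2$, weighting the first two terms by $3/q-2$ and $3-3/q$ gives $(\eps^{2q-1}MG)^{1/q}$. If $q>3/2$, weighting the last two by $3/(2q)$ and $1-3/(2q)$ gives $(\eps^{q+1/2}MG)^{1/q}$. By the choice of $M$, the result is at most $G^{1/q}$ in both cases. Thus $\gain(h_J)\le8G+216G^{1/q}\le224\,G^{1/q}$, which is the weak learning condition.

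\paragraph{Regret.} On the first $Nk$ days, present each $x\in X$ exactly $k$ times, with independent Bernoulli labels of mean $x$. On these days, the expected loss of any algorithm is at least that of the identity function. Let $S_x$ be the sum of $y-x$ over the $k$ labels of $x$. Define $h\in\cH_J$ by $h(x)=x+\eps/4$ if $S_x\ge0$ and $h(x)=x-\eps/4$ otherwise. On each remaining day, present any $x$ with label $h(x)$, so that $h$ incurs no further loss. Then
\[
\E[\Reg_T]\ge\sum_{x\in X}\Big(\frac\eps2\,\E|S_x|-\frac{k\eps^2}{16}\Big).
\]
Each label has variance $\nu=x(1-x)\ge3/16$ and fourth central moment $\nu(1-3\nu)\le3\nu^2$. So $\E S_x^2=k\nu$ and $\E S_x^4\le3k^2\nu^2$. H\"older's inequality gives $\E|S_x|\ge(\E S_x^2)^{3/2}/(\E S_x^4)^{1/2}\ge\sqrt k/4$. By \eqref{eq:params}, $\E[\Reg_T]\ge N\eps\sqrt k/16\ge T\theta^2/46$. \qed

\subsection{Proof of Theorem~\ref{thm:lb-rounds}}

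\paragraph{The classes.} Let $n=16K^2b$. Consider the complete $n$-ary tree of depth $K$, whose nodes are the strings over $\{0,\dots,n-1\}$ of length at most $K$. An input $x$ assigns a pointer $x[a]\in\{0,\dots,n-1\}$ to each internal node $a$. Bob holds the pointers at even depths, including the root, and Alice holds those at odd depths. The pointers determine a leaf $z=z(x)$ by $z_k=x[z_{<k}]$.

Let $\eps_k=(64n)^{1-2^k}$, so that $\eps_0=1$ and $n\eps_{k+1}=\eps_k^2/64\le\eps_k$. By telescoping,
\begin{equation}\label{eq:tail}
\sum_{i>k}(n-1)\eps_i\le n\eps_{k+1}=\eps_k^2/64 .
\end{equation}
Give each leaf $\zeta$ the value $\nu(\zeta)=\sum_{k=1}^K\eps_k\zeta_k\in[0,1/64]$, and let $h^*(x)=\nu(z(x))$. The class $\cH_J$ consists of $h^*$ and the constants. For each leaf $\zeta$ define
\[
g_{\zeta,A}(x)=\sum_{k\text{ even}}\eps_k\big(x[\zeta_{<k}]-\zeta_k\big),\qquad
g_{\zeta,B}(x)=\sum_{k\text{ odd}}\eps_k\big(x[\zeta_{<k}]-\zeta_k\big),
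\]
where $1\le k\le K$. Each depends only on the pointers of the named party. The class $\cH_\bullet$ consists of the constants and the functions $\clip(c+g_{\zeta,\bullet}/36)$, over all leaves $\zeta$ and all $c\in[0,1]$. It is a union of $n^K+1$ one-parameter families, so Lemma~\ref{lem:small} gives the stated $r$.

\paragraph{Weak learning.} Fix a distribution with label mean $c$. Let $\zeta$ be a leaf whose value is nearest to $c$. Write $g_\bullet=g_{\zeta,\bullet}$ and $U=h^*(x)-c$. We claim that for every $x$,
\begin{equation}\label{eq:local}
|g_A|,\,|g_B|\le3|U|\qquad\text{and}\qquad|h^*-\nu(\zeta)-g_A-g_B|\le U^2/4 .
\end{equation}
If $z(x)=\zeta$, all of the left sides vanish. Otherwise let $k$ be the first index with $z_k\ne\zeta_k$, and let $D=\eps_k|z_k-\zeta_k|\ge\eps_k$. By \eqref{eq:tail} and the choice of $\zeta$,
\[
\tfrac{63}{64}D\le|\nu(z)-\nu(\zeta)|\le|\nu(z)-c|+|c-\nu(\zeta)|\le2|U| .
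\]
For $i\le k$ we have $x[\zeta_{<i}]=z_i$. Hence \eqref{eq:tail} gives $|g_\bullet|\le\frac{65}{64}D\le3|U|$ and
\[
|h^*-\nu(\zeta)-g_A-g_B|=\Big|\sum_{i>k}\eps_i\big(z_i-x[\zeta_{<i}]\big)\Big|\le D^2/64\le U^2/4 .
\]
This proves \eqref{eq:local}.

Let $S=\E[U^2]$. Using \eqref{eq:gain} and \eqref{eq:local}, together with $\E[y-c]=0$ and $|y-c|\le1$,
\[
\gain(h^*)=2\E[U(y-c)]-S\le2\E[(g_A+g_B)(y-c)]-S/2 .
\]
So $2\E[g_\bullet(y-c)]\ge\gain(h^*)/2+S/4$ for one of the two parties. For that party,
\[
\gain\Big(c+\frac{g_\bullet}{36}\Big)\ge\frac1{36}\Big(\frac{\gain(h^*)}2+\frac S4\Big)-\frac{9S}{36^2}=\frac{\gain(h^*)}{72}.
\]
Clipping can only increase the gain, so the weak learning condition holds with $w(\gamma)=\gamma/72$.

\paragraph{Following the path.} We include the standard round elimination argument \citep{MNSW98,SV08}. Consider a tree of depth $k$ with independent uniform pointers and alternating ownership. Consider protocols with $k$ alternating messages, begun by the party who does not hold the root, in which all messages but the last have $b$ bits. Let $P_k$ be the largest probability that the last message equals $z_k$. Randomness does not help, since it can be fixed. Clearly $P_1=1/n$. We show that $P_k\le P_{k-1}+\sqrt{b/n}$ for $k\ge2$.

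Take a deterministic protocol of depth $k$, and say that Alice begins. Let $X_i$ and $Y_i$ be Alice's and Bob's pointers in the $i$th subtree of the root, and let $Z$ be her first message. The $X_i$ are independent, so their mutual informations with $Z$ sum to at most $b$. By Pinsker's and Jensen's inequalities, the total variation distance between the law of $(X_i,Z)$ and the product of its marginals is at most $\sqrt{b/n}$ on average over $i$.

Given an instance $(X',Y')$ of depth $k-1$ whose root Alice holds, the parties proceed as follows. They publicly draw a uniform root pointer $i$ and, independently, a message $Z$ from its marginal law. Bob sets $Y_i=Y'$ and draws his other pointers uniformly. Alice sets $X_i=X'$ and draws her other pointers from their conditional law given $(X_i,Z)$, or arbitrarily if that pair has probability zero. They then run the protocol from its second message, which is Bob's.

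In a real execution, $i$ and the $Y$'s are independent of the $X$'s and $Z$. So the simulation differs from a real execution only in that $(X_i,Z)$ is drawn from the product of its marginals. It therefore loses at most $\sqrt{b/n}$ in success probability, which proves the recurrence. Consequently
\[
P_K\le\frac1n+(K-1)\sqrt{\frac bn}\le\frac1{16}+\frac14<\frac12 .
\]

\paragraph{Regret.} Each day, draw fresh uniform pointers and set $y=h^*(x)$, so that the benchmark has zero loss. Condition on all earlier days and on the parties' randomness. What remains for the current day is a deterministic $K$-round protocol on a uniform input.

By \eqref{eq:tail}, the values of distinct leaves differ by more than $\eps_K/2$. So if $|\hat y-y|<\eps_K/4$, the last speaker can recover $z(x)$ as the leaf whose value is nearest to $\hat y$. This happens with probability at most $P_K<1/2$. The expected loss on each day is therefore at least
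\[
\eps_K^2/32\ \ge\ (64n)^{-2^{K+1}}=(2^{10}K^2b)^{-2^{K+1}} .
\]
Summing over days completes the proof. \qed

\end{document}
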